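\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathcal F}
\newcommand{\Bop}{\mathsf B}
\newcommand{\cz}{\mathsf z}
\newcommand{\cres}{\mathsf r}
\newcommand{\cp}{\mathsf p}
\DeclareMathOperator{\id}{Id}

\title{Local Rates of the Wasserstein Trust-Region Method\\ Are Not Uniform in the Number of Particles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Minimizers of smooth potential--interaction energies are often supported on finitely many points. The Wasserstein trust-region (WTR) method of Wan, Gao, Duan, and Sun reaches an $\varepsilon$-stationary iterate in $O(\varepsilon^{-2})$ iterations for any number $N$ of particles, and its authors suggest that near such minimizers it has a Newton-type rate independent of $N$. We show that it has no local rate uniform in $N$ beyond the global bound. We give one explicit analytic energy, a Gaussian core model in a double-well trap, whose unique minimizer is nondegenerate and has two atoms. For any parameters with a positive residual tolerance, and any $r>0$, WTR can need $\Omega(\varepsilon^{-2})$ accepted iterations although every particle starts within distance $r$ of its optimal position. For general energies, stability uniform in $N$ is governed by a ratio of two curvatures. It holds when the ratio is below $2$ and, under two nondegeneracy conditions, fails when the ratio exceeds $2$. Testing the residual in the maximum norm restores quadratic convergence, uniformly in $N$. In $W_2$-neighborhoods of a nondegenerate measure with several atoms, the obstruction is topological: continuous pushforward methods need $\Omega(\varepsilon^{-2})$ iterations, and methods with bounded branching need $\Omega(\log(1/\varepsilon))$.
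\end{abstract}

\section{Introduction}

Many particle models and quadrature problems reduce to minimizing an energy
\[
\F(\rho)=\int V\,d\rho+\frac12\iint W(x-x')\,d\rho(x)\,d\rho(x')
\]
over probability measures on $\R^d$. For smooth kernels $W$, stable equilibria are often finite sums of Dirac masses \cite{FR}. A solver with $N$ particles must then collapse large clusters onto a few points, and one would like the number of iterations to be insensitive to $N$.

Wan, Gao, Duan, and Sun \cite{WGDS} proposed a Wasserstein trust-region (WTR) method whose steps are computed by truncated conjugate gradients (CG). They proved that it brings the gradient norm below $\varepsilon$ in $O(\varepsilon^{-2})$ iterations, uniformly in $N$ when the initial energy gap is bounded. With all particles started close to a stationary measure with three atoms, they observed convergence in two or three iterations for $N$ up to $10^6$. In \cite[Section~5]{WGDS} they ask how local rates depend on curvature, and they suggest that a Newton-type rate with constants independent of $N$ holds near finitely supported measures. We show that this is false in general, and that the exponent in their global bound cannot be improved even locally.

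For fixed $N$ the local theory is classical. Trust-region methods with truncated CG are captured by nondegenerate minimizers and converge at the rate of an inexact Newton method \cite{DES,ABG}. Rebjock and Boumal extended this to minimizers satisfying a Polyak--{\L}ojasiewicz inequality \cite{RB}. The neighborhoods provided by these results may shrink as $N$ grows. For the gradient flow on the line, Fellner and Raoul proved local stability of sums of Dirac masses at the level of measures \cite{FR}, and our definition of nondegeneracy follows their two stability conditions. Lascu and Suzuki obtain $\widetilde O(\varepsilon^{-3/2})$ dependence on the gradient tolerance for a Wasserstein Newton method \cite{LS}. They assume that $\nabla^2(V+W*\rho)$ is small on the support of $\rho$ when the gradient is small, which excludes the minimizers studied here.

The standard lower bounds of order $\varepsilon^{-2}$, or nearly so, are global. They use objectives interpolated along an unbounded trajectory \cite{CGT}, or objectives whose form and dimension depend on $\varepsilon$ \cite{CDHS}. In our example $V$ and $W$ are fixed, and the start lies in a region where the particle energy is strongly convex, uniformly in $N$. Slow motion caused by the successive release of mass from an unstable equilibrium appears in the work of Park and Pego on a nonlocal gradient flow \cite{PP}; see also the chain of saddles in \cite{Du}. We use that idea in Section~\ref{sec:slow}. Section~\ref{sec:top} uses Smale's idea of bounding the number of branches of an algorithm by topology \cite{Smale}.

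The source of the phenomenon is a discrepancy between two norms, of the kind familiar in optimal control \cite{Tr}. The Hessian is uniformly continuous with respect to the largest particle displacement, whereas every test in WTR is an average over particles. A heavy group of particles can therefore dictate step lengths that are unstable for a light group. To turn this into a lower bound, we must sustain such steps while the heavy group converges superlinearly. We must then control order $N$ further iterations without knowing which of them are truncated or rejected.

Our results are the following.
\begin{itemize}[leftmargin=1.6em]
\item \textbf{The global bound is attained locally.}
For the energy \eqref{eq:example}, the worst-case complexity of WTR is of order $\varepsilon^{-2}$ in every $W_\infty$-ball about the unique minimizer (Theorem~\ref{thm:slow}). This holds for every CG-iteration limit, every positive residual tolerance, and all acceptance and radius parameters.

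\item \textbf{A curvature threshold for uniform stability.}
We compare the largest curvature $\Lambda_*$ felt by a single particle with the smallest curvature $\lambda_*$ of the whole system. WTR converges linearly in $W_\infty$, uniformly in $N$, if $\Lambda_*<2\lambda_*$ (Theorem~\ref{thm:stable}). The constant $2$ is sharp (Theorem~\ref{thm:unstable}). With a maximum-norm residual test, the suggested Newton rate holds with no condition on the ratio (Proposition~\ref{prop:repair}).

\item \textbf{A lower bound for other methods.}
Near any nondegenerate measure with at least two atoms, no pushforward method with bounded branching has a superlinear rate in $W_2$-neighborhoods that is uniform in $N$ (Theorem~\ref{thm:top} and Corollary~\ref{cor:top}).
\end{itemize}

Section~\ref{sec:method} recalls the method, and Section~\ref{sec:stab} studies its stability. Sections~\ref{sec:slow} and~\ref{sec:top} prove the two lower bounds, and Section~\ref{sec:end} discusses their scope. The appendices contain two finite-dimensional lemmas.

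\section{The Wasserstein trust-region method}\label{sec:method}

\subsection{Problem}

\begin{assumption}[Smooth energies]\label{ass}
The functions $V,W\in C^\infty(\R^d)$ are bounded below, $W$ is even, and $M:=\|\nabla^2V\|_\infty+\|\nabla^2W\|_\infty$ is finite.
\end{assumption}

This assumption is in force throughout. All iterates are finitely supported, and arithmetic is exact. An \emph{$N$-particle measure} has the form $N^{-1}\sum_{i=1}^N\delta_{X_i}$. Put $U_\rho=V+W*\rho$. The gradient of $\F$ at $\rho$ is $\nabla U_\rho\in L^2(\rho;\R^d)$, and its Hessian is the self-adjoint operator
\begin{equation}\label{eq:B}
(\Bop_\rho s)(x)=\nabla^2U_\rho(x)s(x)-\int\nabla^2W(x-x')s(x')\,d\rho(x').
\end{equation}

\subsection{Preliminaries}

Let $\rho_*=\sum_{i=1}^pm_i\delta_{a_i}$ have distinct atoms and positive masses. Write $U_*=U_{\rho_*}$ and $H_i=\nabla^2U_*(a_i)$. We call $\rho_*$ \emph{nondegenerate} if $\nabla U_*(a_i)=0$ for every $i$ and
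\begin{equation}\label{eq:sum}
\Bop_{\rho_*}\oplus H_1\oplus\dots\oplus H_p
\end{equation}
is positive definite. The first block describes moving the atoms, and $H_i$ describes splitting the $i$th atom. Let $\lambda_*$ be the smallest eigenvalue of \eqref{eq:sum}, and let $\Lambda_*$ be the largest eigenvalue of $H_1\oplus\dots\oplus H_p$.

We write $W_2$ and $W_\infty$ for the Wasserstein distances. For small $r$, the inequality $W_\infty(\rho,\rho_*)\le r$ says that $\rho$ gives mass $m_i$ to the closed ball of radius $r$ about $a_i$, for every $i$. This is the type of initialization used in \cite[Section~4.5]{WGDS}.

\subsection{The algorithm}

Fix an integer $J\ge1$, a tolerance $\omega\in[0,1)$, parameters $\eta_1,\gamma_1\in(0,1)$, and a radius $\Delta_0>0$. At iteration $k$ put $g=\nabla U_{\rho_k}$, $B=\Bop_{\rho_k}$, and $G_k=\|g\|$, with norms in $L^2(\rho_k)$. The method stops if $G_k=0$. Otherwise it starts from $\cz_0=0$, $\cres_0=g$, $\cp_0=-g$ and computes
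\begin{equation}\label{eq:cg}
\cz_{j+1}=\cz_j+\alpha_j\cp_j,\qquad
\cres_{j+1}=\cres_j+\alpha_jB\cp_j,\qquad
\cp_{j+1}=-\cres_{j+1}+\frac{\|\cres_{j+1}\|^2}{\|\cres_j\|^2}\cp_j,
\end{equation}
where $\alpha_j=\|\cres_j\|^2/\langle\cp_j,B\cp_j\rangle$. If $\langle\cp_j,B\cp_j\rangle\le0$ or $\|\cz_{j+1}\|\ge\Delta_k$, the step is \emph{truncated}: $s_k=\cz_j+\tau\cp_j$ with $\tau>0$ and $\|s_k\|=\Delta_k$. Otherwise $s_k=\cz_{j+1}$ as soon as $\|\cres_{j+1}\|\le\omega G_k$ or $j+1=J$.

The step is accepted if the ratio of the actual decrease to the predicted decrease $-\langle g,s_k\rangle-\frac12\langle s_k,Bs_k\rangle$ is at least $\eta_1$. Then $\rho_{k+1}=(\id+s_k)_\#\rho_k$ and $\Delta_{k+1}\ge\Delta_k$; the rule for enlarging the radius will not matter. After a rejection, $\rho_{k+1}=\rho_k$ and $\Delta_{k+1}=\gamma_1\Delta_k$.

We use three facts from \cite[Section~3]{WGDS}.
\begin{enumerate}[label=(F\arabic*),leftmargin=3em]
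\item The second derivative of $t\mapsto\F((\id+ts)_\#\rho)$ is at most $M\|s\|^2$ in absolute value. Hence $\|B\|\le M$ and $G_k^2\le2M(\F(\rho_k)-\inf\F)$.
\item The predicted decrease is at least $\frac12G_k\min(G_k/M,\Delta_k)$.
\item The step is accepted if $\Delta_k\le(1-\eta_1)G_k/(2M)$.
\end{enumerate}
The following standard properties of the step are justified in Appendix~\ref{app:cg}.

\begin{lemma}[Polynomial form of the step]\label{lem:cg}
\leavevmode
\begin{enumerate}[label=(\alph*)]
\item Every step has the form $s_k=\sum_{j<J}c_j(-B)^j(-g)$ with $c_j\ge0$ and $c_0>0$.
\item If $B\ge\lambda'>0$ and $2G_k/\lambda'<\Delta_k$, the step is not truncated and $\|s_k\|\le2G_k/\lambda'$. Moreover, $s_k=-S(B)g$, where $R(x):=1-xS(x)=\prod_{i=1}^j(1-x/\theta_i)$ with $1\le j\le J$ and $\theta_i\in[\lambda',M]$.
\end{enumerate}
\end{lemma}

\section{Local stability}\label{sec:stab}

Throughout this section $\rho_*$ is nondegenerate. We first separate the motion of the cluster means from the motion within clusters. The decrease of the energy controls the former, while the latter depends on the values of the polynomial $R$ on the spectra of the $H_i$. This leads to the threshold $\Lambda_*=2\lambda_*$. Constants and smallness conditions may depend on $V$, $W$, $\rho_*$, and the parameters of the method, but not on the number or weights of the particles.

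\subsection{Preparatory estimates}

Let $\rho_0$ be close to $\rho_*$ in $W_\infty$. Let $X_*$ send each point of its support to the nearest atom, and call the level sets of $X_*$ \emph{clusters}. Write $\rho_k=(X_k)_\#\rho_0$, where $X_k$ is the composition of the accepted updates, and put $e_k=X_k-X_*$. Denote the norms of $L^2(\rho_0)$ and $L^\infty(\rho_0)$, and the induced operator norms, by $\|\cdot\|_2$ and $\|\cdot\|_\infty$. While it is small, $\|e_k\|_\infty$ equals $W_\infty(\rho_k,\rho_*)$.

With $\rho=X_\#\rho_0$, the function $f(X)=\F(\rho)$ on $L^2(\rho_0)$ has gradient $g(X)=\nabla U_\rho\circ X$ and Hessian
\begin{equation}\label{eq:BX}
(B(X)s)(x)=\nabla^2U_\rho(X(x))s(x)-\int\nabla^2W(X(x)-X(x'))s(x')\,d\rho_0(x').
\end{equation}
As in (F1), $\|B(X)\|_2\le M$. Composition with $X$ is an isometry that intertwines $\Bop_\rho$ and $B(X)$, so WTR is the Euclidean trust-region iteration for $f$. Put $B_*=B(X_*)$ and $\Gamma(X)=f(X)-f(X_*)$, and let $\Pi$ denote averaging over each cluster.

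\begin{lemma}[Uniform local estimates]\label{lem:local}
Let $e=X-X_*$, with $\|e\|_\infty$ sufficiently small.
\begin{enumerate}[label=(\alph*)]
\item The operator $B_*$ commutes with $\Pi$. It acts as $\Bop_{\rho_*}$ on the range of $\Pi$. On the kernel of $\Pi$ it is multiplication by $H_i$ on the $i$th cluster.
\item For $\bullet\in\{2,\infty\}$, we have $\|B(X)\|_\bullet+\|B(X)^{-1}\|_\bullet\le C$ and
\[
\|B(X)-B_*\|_\bullet\le C\|e\|_\infty,\qquad
\|g(X)-B_*e\|_\bullet\le C\|e\|_\infty\|e\|_\bullet .
\]
In particular, $\|e\|_2$, $\|g(X)\|_2$, and $\Gamma(X)^{1/2}$ are comparable.
\item Fix $C_1$, on which the smallness condition may depend. If the radius is at least $\Delta_0$, the step $s$ at $X$ is not truncated. If also $\|s\|_\infty\le C_1\|e\|_\infty$, it is accepted and $\Gamma(X+s)\le q_1^2\Gamma(X)$ with a constant $q_1<1$. This holds however many CG iterations are performed.
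\end{enumerate}
\end{lemma}

\begin{proof}
At $X_*$, the kernel in \eqref{eq:BX} is constant on each pair of clusters. The integral therefore annihilates the kernel of $\Pi$, which gives (a). Thus $B_*\ge\lambda_*$, and $B_*$ and $B_*^{-1}$ are uniformly bounded in both norms. Near $X_*$, the multiplier and the kernel in \eqref{eq:BX} are Lipschitz functions of $X$ in the maximum norm. Hence $\|B(X)-B(X')\|_\bullet\le C\|X-X'\|_\infty$. Part (b) follows by a Neumann series and by integration along the segment from $X_*$ to $X$.

Put $G=\|g(X)\|_2$. Lemma~\ref{lem:cg}(b) excludes truncation and gives $\|s\|_2\le CG$. The error of the quadratic model is at most $C\|s\|_\infty\|s\|_2^2\le CC_1\|e\|_\infty G^2$, whereas the predicted decrease is at least $G^2/(2M)$. The step is therefore accepted, and it decreases $\Gamma$ by at least $\eta_1G^2/(2M)\ge c\,\Gamma(X)$.
\end{proof}

\subsection{Convergence uniform in the number of particles}

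\begin{theorem}[Stability below the threshold]\label{thm:stable}
If $\Lambda_*<2\lambda_*$, there are $r_0,C>0$ and $q<1$ such that $W_\infty(\rho_0,\rho_*)\le r_0$ implies that every step is accepted and
\[
W_\infty(\rho_k,\rho_*)\le Cq^k\,W_\infty(\rho_0,\rho_*).
\]
\end{theorem}

\begin{proof}
Fix $\lambda'\in(\Lambda_*/2,\lambda_*)$. Suppose that $\|e_k\|_\infty$ is small and $\Delta_k\ge\Delta_0$. Then $B(X_k)\ge\lambda'$, so Lemma~\ref{lem:cg}(b) applies, and the polynomial $S$ has bounded degree and coefficients. Lemma~\ref{lem:local} shows that $\|s_k\|_\infty\le C\|e_k\|_\infty$, that the step is accepted, and that
\[
\|e_{k+1}-R(B_*)e_k\|_\infty\le C\|e_k\|_\infty^2 .
\]
On $[\lambda_*,\Lambda_*]$, every factor of $R$ has absolute value at most
\[
q_0:=\max(\Lambda_*/\lambda'-1,\ 1-\lambda_*/M)<1 .
\]
Thus $\|R(H_i)\|\le q_0$ for every $i$. Define $Z_k=\|e_k-\Pi e_k\|_\infty+\Gamma(X_k)^{1/2}$. Since $\|\Pi e\|_\infty\le(\min_im_i)^{-1/2}\|e\|_2$, the quantities $Z_k$ and $\|e_k\|_\infty$ are comparable. Parts (a) and (c) of Lemma~\ref{lem:local} now give
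\[
Z_{k+1}\le\max(q_0,q_1)Z_k+CZ_k^2 .
\]
For small $r_0$, induction yields $Z_{k+1}\le qZ_k$ with $q<1$.
\end{proof}

\begin{proposition}[A maximum-norm residual test]\label{prop:repair}
Remove the limit $J$, and replace the residual test by $\|\cres_j\|_\infty\le\min(\frac12,\|g\|_\infty)\|g\|_\infty$. For every nondegenerate $\rho_*$ there are $r_0,C>0$ with $Cr_0<1$ such that $W_\infty(\rho_0,\rho_*)\le r_0$ implies
\[
W_\infty(\rho_{k+1},\rho_*)\le C\,W_\infty(\rho_k,\rho_*)^2\qquad\text{for all }k.
\]
For an $N$-particle measure, each step takes $O(\log(N/\|g\|_\infty))$ CG iterations.
\end{proposition}

\begin{proof}
The step is not truncated, so it equals $s=B^{-1}(\cres-g)$ with $\|\cres\|_\infty\le\|g\|_\infty^2$. By Lemma~\ref{lem:local}, $\|s\|_\infty\le C\|e\|_\infty$ and the step is accepted. The new error $e+s=B^{-1}(\cres+Be-g)$ has maximum norm at most $C\|e\|_\infty^2$. Since the condition number of $B$ is uniformly bounded, the standard CG estimate \cite{LiS} gives $\|\cres_j\|_\infty\le\sqrt N\|\cres_j\|_2\le C\sqrt N\,q^j\|g\|_\infty$ with $q<1$.
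\end{proof}

\subsection{Instability above the threshold}

Call iteration $k$ \emph{plain} if $\langle g,Bg\rangle>0$ and, with $t_k=G_k^2/\langle g,Bg\rangle$,
\[
t_kG_k<\Delta_0,\qquad\|g-t_kBg\|<\omega G_k,
\]
and the step $-t_kg$ has a decrease ratio strictly larger than $\eta_1$. If the first $n$ iterations are plain, each uses one CG iteration and is accepted. Thus
\begin{equation}\label{eq:T}
\rho_{k+1}=(T_k)_\#\rho_k,\qquad T_k=\id-t_k\nabla U_{\rho_k}\qquad(k<n).
\end{equation}
The next lemma, proved in Appendix~\ref{app:orbit}, produces arbitrarily long runs of plain iterations with nearly constant $t_k$.

\begin{lemma}[Long runs of plain iterations]\label{lem:orbit}
Let $f$ be smooth near the origin of a Euclidean space, with $\nabla f(0)=0$ and $\nabla^2f(0)$ positive definite. Let $\lambda$ be a simple eigenvalue of $\nabla^2f(0)$ with unit eigenvector $v$. For small $e\ne0$ put
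\[
t(e)=\frac{|\nabla f(e)|^2}{\langle\nabla f(e),\nabla^2f(e)\nabla f(e)\rangle},\qquad\Phi(e)=e-t(e)\nabla f(e).
\]
Then $t(\sigma(v+w))\to1/\lambda$ as $\sigma\to0$ and $w\to0$ in $v^\perp$, and the following hold.
\begin{enumerate}[label=(\alph*)]
\item Suppose that $\omega>0$ and that $\Phi(\sigma(v+w))\ne0$ for all small $\sigma\ne0$ and small $w\perp v$. For every $n$ and every small $\sigma>0$, there is a starting point from which the first $n$ iterations for $f$ are plain, with iterates of size $O(\sigma)$ and $t_k=1/\lambda+O(\sigma)$.
\item Let $f_j$ be the term of degree $j$ in the Taylor series of $f$. Solutions of $\Phi(e)=0$ satisfy $3f_3(e)+8f_4(e)=O(|e|^5)$. In particular, the condition on $\Phi$ in (a) holds if $f_3(v)\ne0$.
\end{enumerate}
\end{lemma}

Particles of small total mass can be added to such a run without disturbing it.

\begin{lemma}[Persistence of plain iterations]\label{lem:persist}
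Give the finitely supported probability measures on a fixed compact set the weak topology. The initial measures whose first $n$ iterations are plain form an open set. On this set, for $k<n$, the numbers $G_k$ and the maps $T_k\in C^1_{\rm loc}$ depend continuously on $\rho_0$.
\end{lemma}

\begin{proof}
Suppose that $\rho_k'\to\rho_k$ weakly, with supports in a fixed compact set. Then $U_{\rho_k'}\to U_{\rho_k}$ in $C^2_{\rm loc}$. Every quantity in the definition of a plain iteration converges, so the strict inequalities persist and $T_k'\to T_k$ in $C^1_{\rm loc}$. Hence $\rho_{k+1}'\to\rho_{k+1}$ weakly, again with supports in a fixed compact set. The claim follows by induction on $k$.
\end{proof}

\begin{theorem}[Instability above the threshold]\label{thm:unstable}
Let $\omega>0$ and $\Lambda_*>2\lambda_*$. Suppose that $\lambda_*$ is a simple eigenvalue of \eqref{eq:sum}, and that its eigenvector $v$ satisfies
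\[
\frac{d^3}{dt^3}\F((\id+tv)_\#\rho_*)\Big|_{t=0}\ne0
\qquad\text{or}\qquad\nabla^3U_*(a_i)[v,v,v]\ne0,
\]
according as $v$ belongs to the block $\Bop_{\rho_*}$ or to the block $H_i$. Then there is $r_1>0$ such that, for every $r>0$, some $\rho_0$ with $W_\infty(\rho_0,\rho_*)\le r$ has an iterate with $W_\infty(\rho_n,\rho_*)>r_1$. If the $m_i$ are rational, $\rho_0$ can be taken to be an $N$-particle measure for some $N$.
\end{theorem}

\begin{proof}
We use heavy particles to fix the step length near $1/\lambda_*$, and then add a light particle for which this step length is unstable.

\emph{Heavy particles.} If $v$ belongs to $\Bop_{\rho_*}$, let $f(e)=\F((\id+e)_\#\rho_*)$. If $v$ belongs to $H_i$, regard the $i$th atom as two particles of masses $m_i/3$ and $2m_i/3$, and let $f$ be the energy as a function of the displacements of the resulting $p+1$ particles. By Lemma~\ref{lem:local}(a), its Hessian is equivalent to $\Bop_{\rho_*}\oplus H_i$. Moving along the eigenvector for $\lambda_*$ displaces the two particles by $2\sigma v$ and $-\sigma v$. This changes the measure by a signed measure $\nu_\sigma$ with zero mass and zero first moment, and the energy by
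\[
\int U_*\,d\nu_\sigma+\frac12\iint W(x-x')\,d\nu_\sigma(x)\,d\nu_\sigma(x').
\]
The second term is $O(\sigma^4)$. The first has third derivative $2m_i\nabla^3U_*(a_i)[v,v,v]\ne0$ at $\sigma=0$. In both cases Lemma~\ref{lem:orbit} applies. For each $n$, it gives initial measures tending to $\rho_*$ in $W_\infty$ whose first $n$ iterations are plain. Their maps $T_0,\dots,T_{n-1}$ tend locally uniformly to $T=\id-\nabla U_*/\lambda_*$.

\emph{A light particle.} Choose $l$ such that $H_l$ has the eigenvalue $\Lambda_*$. The derivative of $T$ at its fixed point $a_l$ has the eigenvalue $1-\Lambda_*/\lambda_*<-1$. A fixed point of a smooth map whose derivative has spectral radius greater than one is Lyapunov unstable \cite[Theorem~5.1.5]{Henry}. Hence there is $r_1>0$ such that, for every small $r$, some $x$ with $|x-a_l|<r$ has $|T^n(x)-a_l|>r_1$ for some $n$. If $r_1$ is small and $n$ is the first such index, $T^n(x)$ is farther than $r_1$ from every atom.

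Choose the heavy particles within $r$ of their atoms and so that $T_{n-1}\circ\dots\circ T_0(x)$ has the same property. Then transfer a small rational mass from the $l$th cluster to $x$. By Lemma~\ref{lem:persist}, the $n$th iterate has a support point farther than $r_1$ from every atom.
\end{proof}

\section{Local iteration complexity}\label{sec:slow}

Instability alone need not slow the method, because ejected particles may return quickly. In this section we steer them to the neighborhood of a saddle point of $U_*$, from which WTR can release only a bounded number per iteration on average. We work in the plane with
\begin{equation}\label{eq:example}
V(x,y)=2x^2+25D(y),\qquad D(y)=\frac{y^2}2-\log(1+y^2),\qquad W(z)=\exp(-|z|^2).
\end{equation}
The kernel is the Gaussian core repulsion of \cite[Section~4.2]{WGDS}. Assumption~\ref{ass} holds, and $V$ is quadratically coercive.

\subsection{The minimizer}

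Call a measure \emph{symmetric} if it is invariant under $x\mapsto-x$ and under $y\mapsto-y$. WTR preserves symmetry. For symmetric $\rho$, the function $u_\rho(y)=U_\rho(0,y)$ is even. Since $|\nabla W|\le1$ and $\|\nabla^2W\|\le2$, we have $|u_\rho'-25D'|\le\min(1,2|y|)$ and $|u_\rho''-25D''|\le2$. The formulas
\[
D'(y)=y\,\frac{y^2-1}{y^2+1},\qquad D''(y)=1-\frac{2(1-y^2)}{(1+y^2)^2}
\]
then give, for every symmetric $\rho$,
\begin{equation}\label{eq:u}
u_\rho'(y)\le-5y\ \text{ on }[0,\tfrac34],\qquad
u_\rho''(y)\ge14\ \text{ on }[\tfrac34,\infty),\qquad
u_\rho'(y)\ge8y\ \text{ on }[\tfrac32,\infty).
\end{equation}
By the intermediate value theorem, the equation $25D'(a)=2a\exp(-4a^2)$ has a solution $a\in(1,\frac32)$. Put
\[
\rho_*=\tfrac12\delta_{(0,a)}+\tfrac12\delta_{(0,-a)},\qquad E=\exp(-4a^2).
\]

\begin{lemma}[The minimizer and nearby plain runs]\label{lem:example}
The measure $\rho_*$ is nondegenerate and is the unique global minimizer of $\F$. If $\omega>0$, then for every $n$ and every small $\sigma>0$ there is a symmetric four-particle measure whose first $n$ iterations are plain, with $\frac14\le t_k\le1$ and $W_\infty(\rho_k,\rho_*)=O(\sigma)$.
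\end{lemma}

\begin{proof}
The equation for $a$ says that $u_{\rho_*}'(a)=0$. By \eqref{eq:u}, $u_{\rho_*}$ is minimized exactly at $\pm a$. Since $1-\exp(-x^2)\le x^2$, we also have $U_*(x,y)\ge u_{\rho_*}(y)+x^2$. Therefore
\[
\F(\rho)-\F(\rho_*)=\int(U_*-\min U_*)\,d\rho+\frac12\iint W(z-z')\,d(\rho-\rho_*)(z)\,d(\rho-\rho_*)(z').
\]
This is positive for $\rho\ne\rho_*$, because the Gaussian kernel is strictly positive definite. At both atoms, $H_i=\operatorname{diag}(3-E,u_{\rho_*}''(a))$ is positive definite and $\nabla^2V\ge4$. The interaction contributes at most $\|\nabla^2W\|_\infty=2$ to the norm of $\Bop_{\rho_*}$, so $\Bop_{\rho_*}\ge2$.

On configurations $(\pm\sigma,\pm(a+\eta))$, WTR is the Euclidean trust-region iteration for
\[
f(\sigma,\eta)=2\sigma^2+25D(a+\eta)+\tfrac18\bigl(1+\exp(-4\sigma^2)\bigr)\bigl(1+\exp(-4(a+\eta)^2)\bigr).
\]
The Hessian at the origin is diagonal, with $f_{\sigma\sigma}=3-E$ and $f_{\eta\eta}\ge25$. The cubic term is $4aE\sigma^2\eta$ plus a multiple of $\eta^3$, where $4aE<\frac15$. The coefficient of $\sigma^4$ is $1+E$.

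We apply Lemma~\ref{lem:orbit} with $v=(1,0)$ and $\lambda=3-E$. Suppose that $\Phi(\sigma,\eta)=0$, with $\sigma\ne0$ and $\eta/\sigma$ both small. Then $f_\eta=\eta/t$ with $0<1/t\le4$, so $21|\eta|\le\frac15\sigma^2+C\eta^2+C|\sigma|^3$. Hence $|\eta|\le\sigma^2$, and $3f_3+8f_4\ge7\sigma^4-C|\sigma|^5$. This contradicts part (b) of that lemma, so part (a) applies.
\end{proof}

\subsection{Release of particles from the saddle}

The next result holds for every value of the current radius and every residual test.

\begin{proposition}[Slow release]\label{prop:release}
There are $\Gamma_0\in(0,1]$ and $b\in(0,\frac12]$, depending only on $J$, with the following property. Let $0<\zeta\le b/30$ and $m\ge2$. Suppose that an iterate $\rho_n$ is a symmetric $N$-particle measure with $\F(\rho_n)-\F(\rho_*)\le\Gamma_0$, and that it has particles at $(0,y_1),\dots,(0,y_m)$, where
\[
\zeta\le y_1\le b,\qquad2\le y_i/y_{i+1}\le4 .
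\]
Then $G_k\ge\zeta/\sqrt N$ for every $k\ge n$ such that at most $cm^2/N$ of the iterations $n,\dots,k-1$ are accepted. Here $c>0$ depends only on $\zeta$, $\eta_1$, and $\gamma_1$.
\end{proposition}

\begin{proof}
The proof has four steps. Near the saddle, every step is approximately a dilation of the axis. Consequently the spacing of the particles persists, and one of them always feels a force of order one. Large dilations must be paid for by a decrease of the energy. Releasing the last particle therefore takes many iterations.

\emph{The step near the saddle.} Fix $k\ge n$ and write $u=u_{\rho_k}$. Formula \eqref{eq:B} defines $\xi_j=(-B)^j(-g)$ as smooth fields on the whole plane. They commute with both reflections, so $\xi_j(0,y)=(0,y\phi_j(y))$ for smooth functions $\phi_j$. These satisfy
\[
\phi_0(y)=-u'(y)/y,\qquad\phi_{j+1}=-u''\phi_j+\psi_j,
\]
where $y\psi_j(y)$ is the second component of $\int\nabla^2W((0,y)-z)\xi_j(z)\,d\rho_k(z)$. That component is odd in $y$, and its first two derivatives are bounded by $C\|\xi_j\|_{L^2(\rho_k)}\le CM^jG_k$. By (F1), $G_k^2\le2M\Gamma_0$. We may thus choose $\Gamma_0$ so that $|\psi_j|+|\psi_j'|\le1$ for all $j<J$.

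Since $-u''(0)\ge5$, induction gives $\phi_j(0)\ge1$. The first three derivatives of $u$ are bounded on $[0,1]$ independently of $\rho_k$. Hence the $\phi_j$ with $j<J$ have a common Lipschitz constant $L\ge1$ on $[0,1]$ that depends only on $J$. Put $b=1/(2L)$.

By Lemma~\ref{lem:cg}(a), the step maps a particle at $(0,y)$ to $(0,T(y))$, where $T(y)=y(1+\phi(y))$ and $\phi=\sum_jc_j\phi_j$ with $c_j\ge0$. Put $\ell_k=\phi(0)$, so that $\ell_k\ge\sum_jc_j>0$. Then
\begin{equation}\label{eq:phi}
|\phi'|\le L\ell_k,\qquad\tfrac12\ell_k\le\phi\le\tfrac32\ell_k\qquad\text{on }[0,b].
\end{equation}

\emph{Spacing of the particles.} By \eqref{eq:phi}, $T(y)\ge y$ and $T'(y)\ge1$ on $[0,b]$. For $0<y'<y\le b$,
\begin{equation}\label{eq:distortion}
\log\frac{T(y)}{T(y')}-\log\frac y{y'}\le\frac{L\ell_ky}{1+\ell_k/2}\le2L\min\bigl(T(y)-y,\ b\bigr).
\end{equation}
Call particle $i\le m$ \emph{waiting} until its height first exceeds $b$, at which time it is \emph{released}. Waiting particles rise and keep their order, so they are released in the order $1,\dots,m$, possibly several at once.

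Apply \eqref{eq:distortion} to particles $i$ and $i+1$, and sum over the accepted iterations up to the release of particle $i$. The terms before the last telescope to at most $2Lb=1$, and the last is at most $1$. At that release, the ratio of the two heights is therefore at most $4\exp(2)<30$, so particle $i+1$ has height at least $b/30\ge\zeta$. It follows that the first waiting particle, as long as there is one, has height in $[\zeta,b]$. By \eqref{eq:u}, this particle alone gives $G_k\ge\zeta/\sqrt N$.

\emph{The cost of a large dilation.} Let $k$ be an accepted iteration that begins with a waiting particle and has $\ell_k\ge3/\zeta$. The first waiting particle rises by at least $\zeta\ell_k/2\ge\frac32$. Put $\vartheta=\zeta\ell_k/(2\sqrt N)$. Using the last bound in \eqref{eq:u}, we obtain
\[
\Delta_{k+1}\ge\Delta_k\ge\|s_k\|\ge\vartheta,\qquad G_{k+1}\ge\vartheta .
\]
By (F3) there is a next accepted iteration $k'$, and it satisfies
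\[
G_{k'}=G_{k+1}\ge\vartheta,\qquad\Delta_{k'}\ge\min\Bigl(1,\frac{\gamma_1(1-\eta_1)}{2M}\Bigr)\vartheta .
\]
By (F2), iteration $k'$ decreases the energy by at least a constant times $\ell_k^2/N$. The map $k\mapsto k'$ is injective, and the total decrease is at most $\Gamma_0\le1$. Hence the sum of $\ell_k^2$ over all such $k$ is at most $CN$. For any $S\le N$ accepted iterations that each begin with a waiting particle, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:total}
\sum\ell_k\le3S/\zeta+\sqrt{CNS}\le C'\sqrt{NS}.
\end{equation}

\emph{The last particle.} Particle $m$ starts at height at most $2^{1-m}b$. While it waits, an accepted iteration multiplies its height by at most $\exp(3\ell_k/2)$. If it is released by the $S$th accepted iteration, then either $S>N\ge m^2/N$, or \eqref{eq:total} gives $(m-1)\log2\le\frac32C'\sqrt{NS}$. In both cases $S>cm^2/N$ for a suitable $c>0$.
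\end{proof}

\subsection{The lower bound}

\begin{theorem}[The global bound is attained locally]\label{thm:slow}
Consider the energy \eqref{eq:example}, and fix any parameters of WTR with $\omega>0$. For every $r>0$ there are $c>0$ and $N_0$ with the following property. For every $N\ge N_0$ divisible by $4$, there is an $N$-particle measure $\rho_0$ with $W_\infty(\rho_0,\rho_*)\le r$ such that
\[
G_k\ge\frac c{\sqrt N}\quad\text{whenever at most $cN$ of the first $k$ iterations are accepted.}
\]
In particular, for every small $\varepsilon>0$, some measure in this ball requires at least $c'\varepsilon^{-2}$ accepted iterations to reach $G_k\le\varepsilon$, where $c'>0$ does not depend on $\varepsilon$.
\end{theorem}

\begin{proof}
We use a run of plain iterations to carry a small fraction of the particles from the wells to the positions required by Proposition~\ref{prop:release}. We may assume that $r\le\frac14$ and $Mr^2/2\le\Gamma_0$. Since $\|B(X)\|_2\le M$, every start in the ball then has energy at most $\F(\rho_*)+\Gamma_0$. Fix $n$ with $3\cdot2^{-n}\le r/4$.

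\emph{A path from the well to the saddle.} Let $\mu$ be the four-particle measure of Lemma~\ref{lem:example}. Its maps \eqref{eq:T} preserve the vertical axis and act on it by $T_k(y)=y-t_ku_{\rho_k}'(y)$. Put $I=[\frac34,\frac32]$. By \eqref{eq:u} and $t_k\ge\frac14$,
\[
T_k'\le-2\ \text{ on }I,\qquad T_k(\tfrac34)>\tfrac32,\qquad T_k(\tfrac32)<-1 .
\]
Taking successive preimages in $I$, we find a closed interval $I_0\subset I$ that $\Psi=T_{n-1}\circ\dots\circ T_0$ maps monotonically onto $[-1,1]$, with $|\Psi'|\ge2$ on $I_0$. Since $|T_k(a)-a|\le C\sigma$, we have $|y-a|\le\frac12|T_k(y)-a|+C\sigma$ on $I$. Hence $I_0$ lies within $3\cdot2^{-n}+2C\sigma$ of $a$. Fix $\sigma$ so small that this is at most $r/2$ and $W_\infty(\mu,\rho_*)\le r$.

\emph{Adding light particles.} For $y\in I_0$, $0<\tau\le r/2$, $0<\kappa<1$, and $m\ge2$, define
\[
\rho_0^y=(1-\kappa)\mu+\frac\kappa{2m}\sum_{i=1}^m\bigl(\delta_{(0,\,y+\tau3^{-i})}+\delta_{(0,\,-y-\tau3^{-i})}\bigr).
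\]
This measure is symmetric and satisfies $W_\infty(\rho_0^y,\rho_*)\le r$. As $\kappa\to0$, it tends weakly to $\mu$, uniformly in $y$, $\tau$, and $m$. By Lemma~\ref{lem:persist}, for small $\kappa$ its first $n$ iterations are plain, with gradient norms bounded below by a positive constant. Moreover, the composition $\Psi_y$ of its first $n$ maps on the axis tends to $\Psi$ in $C^1([0,2])$, with the same uniformity.

We can therefore fix $\tau$, and then $\kappa_0>0$, so that the following holds for all $\kappa\le\kappa_0$, all $m$, and all $y\in I_0$. On $[y,y+\tau]$,
\begin{equation}\label{eq:Psi}
|\Psi_y-\Psi|<1,\qquad1\le|\Psi_y'|\le b/\tau,\qquad\max|\Psi_y'|\le\tfrac43\min|\Psi_y'| .
\end{equation}

\emph{Centering at the saddle.} Given a large $N$ divisible by $4$, choose an even $m$ between $\kappa_0N/4$ and $\kappa_0N/2$, and put $\kappa=2m/N$. Then $\rho_0^y$ is an $N$-particle measure. The function $y\mapsto\Psi_y(y)$ is continuous by Lemma~\ref{lem:persist}, and it has opposite signs at the ends of $I_0$ by \eqref{eq:Psi}. Choose $y$ with $\Psi_y(y)=0$, and start from $\rho_0^y$.

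By symmetry, $\rho_n$ has particles on the axis at the heights $y_i=|\Psi_y(y+\tau3^{-i})|$. The mean value theorem and \eqref{eq:Psi} give $\tau/3\le y_1\le b$ and $2\le y_i/y_{i+1}\le4$. Proposition~\ref{prop:release} applies with $\zeta=\min(\tau/3,b/30)$, which does not depend on $N$. Since $m^2/N\ge\kappa_0^2N/16$, the first assertion follows. For the second, let $N$ be the largest multiple of $4$ below $c^2\varepsilon^{-2}$.
\end{proof}

Together with the upper bound of \cite{WGDS}, this shows that the worst-case complexity on every such ball is $\Theta(\varepsilon^{-2})$.

\section{Lower bounds for other methods}\label{sec:top}

Proposition~\ref{prop:repair} repairs the method in $W_\infty$-neighborhoods. We now show that $W_2$-neighborhoods, which are the ones controlled by the trust-region norm, present an obstruction that does not depend on how the steps are computed. The only property of a pushforward that we use is that it moves coincident particles together.

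\begin{theorem}[Number of continuous branches]\label{thm:top}
Let $\rho_*$ be nondegenerate with $p\ge2$ atoms. There are $r_0,\gamma>0$ with the following property. Let $X_*\in(\R^d)^N$ have empirical measure $\rho_*$, let $0<r\le r_0$, and put
\[
\mathcal B=\Bigl\{X\in(\R^d)^N:\ \frac1N\sum_{i=1}^N|X_i-X_{*,i}|^2\le r^2\Bigr\}.
\]
Let $\mathcal A:\mathcal B\to(\R^d)^N$ be any map such that, for every $X\in\mathcal B$,
\begin{enumerate}[label=(\roman*)]
\item $X_i=X_j$ implies $\mathcal A(X)_i=\mathcal A(X)_j$;
\item the empirical measure $\rho$ of $\mathcal A(X)$ satisfies $W_2(\rho,\rho_*)\le r_0$ and $\|\nabla U_\rho\|_{L^2(\rho)}<\gamma/\sqrt N$.
\end{enumerate}
If $\mathcal B$ is a union of $Q$ sets and the restriction of $\mathcal A$ to each is continuous, then $Q>r^2N/|a_1-a_2|^2$.
\end{theorem}

\begin{proof}
We show that each continuous branch must decide, in a locally constant way, which atom receives a given particle. The classical separation argument for the dimension of a cube then shows that few branches cannot cover all inputs.

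\emph{Forbidden spheres.} Since the $H_i$ are invertible, there are $R,\gamma>0$ such that the closed balls of radius $R$ about the atoms are disjoint and $|\nabla U_*|\ge2\gamma$ on their boundaries. Choose $r_0$ with
\[
Mr_0\le\gamma,\qquad r_0^2\bigl(R^{-2}+|a_1-a_2|^{-2}\bigr)<\min_im_i .
\]
For an output measure $\rho$, we have $|\nabla U_\rho-\nabla U_*|\le MW_2(\rho,\rho_*)\le\gamma$ everywhere. By (ii), no output particle lies on the boundary of a ball.

\emph{A cube of inputs.} Put $n=\lfloor r^2N/|a_1-a_2|^2\rfloor<m_1N$, and suppose that $Q\le n$. Number $n$ of the particles at $a_1$ as $1,\dots,n$. Let $\chi:[0,1]\to[0,1]$ be continuous, equal to $0$ on $[0,\frac13]$, and equal to $1$ on $[\frac23,1]$. For $t\in[0,1]^n$, obtain $X(t)\in\mathcal B$ from $X_*$ by moving particle $i$ to $a_1+\chi(t_i)(a_2-a_1)$.

The other particles form $p$ groups, one at each atom, and each group remains coincident by (i). By (ii), the $l$th ball has output mass at least $m_l-r_0^2/R^2>n/N$. Every ball thus contains a group, and hence exactly one. Put $h_i(t)=1$ if particle $i$ ends in the same ball as the group that started at $a_2$, and $h_i(t)=0$ otherwise. By (i), $h_i=0$ when $t_i\le\frac13$, and $h_i=1$ when $t_i\ge\frac23$.

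\emph{An uncovered input.} The cube is covered by sets $S_1,\dots,S_n$, some possibly empty, on each of which $t\mapsto\mathcal A(X(t))$ is continuous. Since outputs avoid the spheres, $h_i$ is locally constant on $S_i$. For $j=0,1$, let $A_i^j$ be the union of $\{t\in S_i:h_i(t)=j\}$ and the face $\{t_i=j\}$. Put
\[
\varphi_i(t)=\operatorname{dist}(t,A_i^0)-\operatorname{dist}(t,A_i^1).
\]
A point of $S_i$ belongs to one of these two sets and has positive distance from the other, so $\varphi_i$ does not vanish on $S_i$. On the other hand, $\varphi_i$ is continuous, nonpositive on $\{t_i=0\}$, and nonnegative on $\{t_i=1\}$. By the Poincar\'e--Miranda theorem \cite{Kulpa}, $n$ functions with these properties have a common zero in the cube. That zero lies in no $S_i$, a contradiction.
\end{proof}

Say that a deterministic method has \emph{$\beta$ branches per iteration} if, apart from the stopping test, each iteration has at most $\beta$ discrete outcomes, and the $k$th configuration is continuous in the initial one on each set where the first $k$ outcomes are fixed. Gradient descent with prescribed step sizes has $\beta=1$, as does any update that depends continuously on derivatives of any order. WTR has $\beta\le9J$, counting the index and type of the CG exit and the three radius updates in \cite{WGDS}.

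\begin{corollary}[Iteration bounds]\label{cor:top}
In the setting of Theorem~\ref{thm:top}, suppose that a pushforward method with $\beta$ branches per iteration stops within $K$ iterations, from every start in $\mathcal B$, at a measure satisfying (ii). Then
\[
(K+1)\beta^K>r^2N/|a_1-a_2|^2 .
\]
At the tolerance $\varepsilon=\gamma/(2\sqrt N)$, this gives $K+1\ge cr^2\varepsilon^{-2}$ if $\beta=1$, and $K\ge\log(cr^2\varepsilon^{-2})/\log(2\beta)$ in general, where $c=\gamma^2/(4|a_1-a_2|^2)$.
\end{corollary}

\begin{proof}
Partition $\mathcal B$ according to the stopping time and the sequence of outcomes, and apply Theorem~\ref{thm:top}. For the last bound, use $K+1\le2^K$.
\end{proof}

A superlinear rate uniform in $N$ would give $K=o(\log(1/\varepsilon))$. No method with bounded branching has such a rate on these neighborhoods, whatever it knows about $V$ and $W$ and however much it computes per iteration.

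\section{Conclusions and future directions}\label{sec:end}

Whether a Newton-type rate holds uniformly in the number of particles depends on two norms. If both the initial error and the CG residual are measured in the maximum norm, convergence is quadratic. If the residual is measured in $L^2$, as in WTR, uniform stability has the threshold $\Lambda_*=2\lambda_*$, and above it the local complexity can equal the global bound $\varepsilon^{-2}$. If the initial error is measured in $W_2$ and there are at least two atoms, no pushforward method with bounded branching is uniformly superlinear.

These are worst-case results, and they do not conflict with the experiments in \cite{WGDS}. The constant in Theorem~\ref{thm:slow} deteriorates as $r\to0$. The ejection in Theorem~\ref{thm:unstable} persists under small perturbations of the initial data, but the slow phase in Section~\ref{sec:slow} uses reflection symmetry and exponentially small spacings.

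We have not treated the borderline case $\Lambda_*=2\lambda_*$, and Theorems~\ref{thm:unstable} and~\ref{thm:slow} do not cover $\omega=0$. It would also be interesting to prove the $\varepsilon^{-2}$ bound for WTR without symmetry, and to determine the dependence on $N$ for independently sampled initial particles.

\appendix

\section{Long runs of plain iterations}\label{app:orbit}

\begin{proof}[Proof of Lemma~\ref{lem:orbit}]
Let $A$ be the restriction of $\nabla^2f(0)$ to $v^\perp$, and write $e=\sigma(v+w)$. The field $\nabla f(e)/\sigma$ extends smoothly to $\sigma=0$, where it equals $\lambda v+Aw$. Hence $t$ is a smooth function of $(\sigma,w)$ near the origin, with $t(0,w)=1/\lambda+O(|w|^2)$. It follows that
\[
\Phi(e)=\sigma\bigl(P(\sigma,w)v+Q(\sigma,w)\bigr),
\]
where $P\in\R$ and $Q\in v^\perp$ are smooth, $P(0,w)=O(|w|^2)$, and $Q(0,w)=(I-A/\lambda)w+O(|w|^3)$.

Since $\lambda$ is simple, $I-A/\lambda$ is invertible. By the implicit function theorem, the equation
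\[
Q(\sigma,w)=P(\sigma,w)\,w'
\]
has a unique small solution $w=h(\sigma,w')$ for small $\sigma$ and for $w'$ in a small closed ball $\mathcal D\subset v^\perp$ about zero. This solution is smooth, and $h(0,w')=0$. Thus $|h|\le C|\sigma|$ and $|P(\sigma,h)|\le C|\sigma|\le1$.

Fix a small $\sigma_0=\sigma>0$. Given $(w_1,\dots,w_n)\in\mathcal D^n$, define successively
\[
\tilde w_k=h(\sigma_k,w_{k+1}),\qquad\sigma_{k+1}=\sigma_kP(\sigma_k,\tilde w_k)\qquad(0\le k<n),
\]
and put $\tilde w_n=0$. The map $(w_1,\dots,w_n)\mapsto(\tilde w_1,\dots,\tilde w_n)$ sends $\mathcal D^n$ continuously into itself, so it has a fixed point by Brouwer's theorem. At this fixed point put $e_k=\sigma_k(v+\tilde w_k)$. If $\sigma_k\ne0$, then $e_{k+1}=\Phi(e_k)$, and the hypothesis in (a) gives $\sigma_{k+1}\ne0$.

We therefore have an orbit with $0<|\sigma_k|\le\sigma$ and $|\tilde w_k|\le C|\sigma_k|$. At $e_k$, the gradient is $\sigma_k(\lambda v+O(\sigma_k))$ and $t_k=1/\lambda+O(\sigma_k)$. The step length and the relative residual are $O(\sigma_k)$. The model error is $O(|\sigma_k|^3)$ and the predicted decrease is comparable to $\sigma_k^2$, so the decrease ratio is $1+O(\sigma_k)$. All $n$ iterations are thus plain when $\sigma$ is small, which proves (a).

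If $\Phi(e)=0$, then $\nabla f(e)=e/t(e)$, and the definition of $t$ gives $\langle e,\nabla^2f(e)e\rangle=\langle e,\nabla f(e)\rangle$. By Euler's identity, $f_j$ contributes $j(j-2)f_j(e)$ to the difference of the two sides. This proves (b).
\end{proof}

\section{Polynomial form of the truncated-CG step}\label{app:cg}

\begin{proof}[Proof of Lemma~\ref{lem:cg}]
Write the residual update in \eqref{eq:cg} as $\cres_{j+1}=\cres_j+\alpha_j(-B)(-\cp_j)$. Every $\alpha_j$ used before the exit is positive. By induction, each of $\cres_j$, $-\cp_j$, and $-\cz_j$ is obtained by applying to $g$ a polynomial in $-B$ of degree at most $j$ with nonnegative coefficients. For $\cres_j$ and $-\cp_j$, the constant coefficient is at least $1$. Every exit returns $\cz_j+\tau\cp_j$ with $j<J$ and $\tau>0$, which proves (a).

If $B\ge\lambda'$, the curvature test never causes truncation. Each untruncated CG iterate $\cz$ decreases the model, so $\frac12\lambda'\|\cz\|^2\le G_k\|\cz\|$. Hence $\|\cz\|\le2G_k/\lambda'<\Delta_k$, and the boundary is never reached. The residual polynomial of the $j$th CG iterate has degree $j$ and value $1$ at zero, and its roots are the eigenvalues of the compression of $B$ to the $j$th Krylov space; see \cite{LiS} or \cite[Section~2.1]{RB}. These lie in $[\lambda',M]$, which proves (b).
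\end{proof}

\end{document}
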